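# An approximation scheme and its limits for unconstrained three-dimensional knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of filling a container with unlimited copies of given oriented boxes. Scale the container to a cube, fix K ≥ 1, and call a box a *board* if two of its sides exceed K times the third. If all boards are parallel, we show that a bounded number of homogeneous blocks comes within 1 − ε of the optimum. This gives a polynomial-time approximation scheme for arbitrary profits, with or without the guillotine restriction. The scheme extends to every fixed dimension under a nesting condition on the shapes. If boards may face in two directions and patterns need not be guillotine, we show that some fixed ratio below 1 is NP-hard to attain, even when profit equals volume and all sizes are polynomially bounded. The same dividing line holds for the linear program of the three-dimensional cutting stock problem.

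*Keywords:* Three-dimensional knapsack; Cutting stock problems; Approximation schemes; Hardness of approximation

## 1. Introduction

Suppose that $b_i$ copies of each of $m$ boxes are to be cut from as few identical containers as possible. If the $j$-th cutting pattern yields $a_{ij}$ copies of box $i$, the linear program of Gilmore and Gomory [10] is

$$\text{Min}\sum_j x_j\quad\text{subject to}\quad\sum_j a_{ij}x_j\ge b_i\ \ (i=1,\dots,m),\qquad x_j\ge0. \tag{LP}$$

Its columns are generated by solving an *unconstrained* knapsack problem, in which every box has a profit and may be used any number of times. The accuracy attainable for this problem governs that of the whole method.

In two dimensions, Fayard and Zissimopoulos [6] observed that good patterns tend to consist of a few repeated strips. They gave a strip algorithm with ratio 4/9 for guillotine patterns when profit equals area. Their work raises a general question. When supply is unlimited, do a few repeated structures always come close to the optimum, and can they be found quickly?

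In the plane, Bansal et al. [1] obtained approximation schemes for the knapsack problem with bounded profit-to-area ratios and for the associated linear program. In higher dimension, Caprara [3] proved the asymptotic ratio $1.691\ldots^{d-1}$ for bin packing by staged patterns, and the knapsack problem for cubes has an approximation scheme [13]. For general boxes, each available once, Jansen et al. [12] reach the ratio 29/139 − ε, or 1/4 − ε for volume. Chlebík and Chlebíková [4] exclude a scheme, but their result concerns limited supply. Even the interaction of long thin rods was singled out as an obstacle in [2].

In this paper we locate the boundary in three dimensions. Rods in all directions, large pieces, small pieces and one direction of boards can be handled together by a bounded number of blocks (Theorem 1). A second direction of boards rules out bounded patterns, and also rules out an approximation scheme unless P = NP (Theorem 2). The negative result concerns patterns without the guillotine restriction.

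Section 2 defines the problem. Section 3 describes the algorithm and Section 4 proves its performance bound. Section 5 builds the hard instances and Section 6 analyses their patterns. Section 7 derives the hardness theorem and the consequences for (LP).

## 2. The Unconstrained Knapsack Problem

An instance in dimension $d\ge2$ consists of a rectangular container and $m$ rectangular pieces that fit in it, with profits $\pi_i\ge0$. All data are rational. A *pattern* is a set of translated copies of the pieces, inside the container and with disjoint interiors. We write $V^*$ for the largest total profit.

A pattern is *guillotine* if its pieces can be separated by successive cuts, each running right through the current part. A *block* is a rectangular array of copies of one piece. It is described by that piece, its position and its $d$ multiplicities.

Let $w_{ij}\in(0,1]$ be the side of piece $i$ along axis $j$, divided by that of the container. Fix $K\ge1$. A proper subset $J$ of the axes is *dominant* for piece $i$ if

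$$|J|\ge2\quad\text{and}\quad\min_{j\in J}w_{ij}>K\max_{j\notin J}w_{ij}.$$

An instance is *K-nested* if the dominant sets of all its pieces together form a chain under inclusion. Every two-dimensional instance is K-nested. In three dimensions the pieces with a dominant set are the boards, and an instance is K-nested exactly when its boards are parallel.

## 3. The algorithm

Consider a K-nested instance. We take the container to be $[0,1]^d$ and number the axes so that every dominant set has the form $\{1,\dots,i\}$. We may assume that $K$ and $1/\varepsilon\ge2$ are integers.

### 3.1. A finite set of scales

Let $\delta\le\varepsilon$ be the reciprocal of an integer. Put $N_0=2^d/(\varepsilon\delta)+1$ and $\sigma_{d+1}=\delta$. For $j=d,\dots,1$ define

$$N_j=N_0+\sigma_{j+1}^{-d},\qquad T_j=\left\{\frac{\varepsilon^{2i}\sigma_{j+1}}{(N_j+1)^{1/\delta}}:\ i=1,\dots,1/\varepsilon\right\},\qquad \sigma_j=\tfrac12\min T_j .$$

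Let $\mu=\mu(\delta)=\varepsilon\sigma_1/K$. The *thresholds* are the first $d/\varepsilon$ terms of the sequence $\varepsilon,\mu(\varepsilon),\mu(\mu(\varepsilon)),\dots$

For a threshold $\delta$, a side is *long* if it is at least $\delta$ and *thin* if it is at most $\mu$. A piece is *retained* if each of its sides is long or thin. Since $\delta>K\mu$, the long axes of a retained piece form the empty set, a singleton or an initial segment. A *rod* is a retained piece with exactly one long axis.

### 3.2. Blocks generation and filling

The Best Blocks algorithm proceeds as follows.

*Step 1.* Run Steps 2 and 3 for every threshold $\delta$ and every $(s_1,\dots,s_d)\in T_1\times\dots\times T_d$.

*Step 2.* From each retained piece $i$ form one block. Its multiplicity is 1 along each long axis and $\lfloor(1-\varepsilon)s_j/w_{ij}\rfloor$ along each thin axis $j$.

*Step 3.* Test every multiset of at most $\sigma_1^{-d}$ of these blocks for feasibility.

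*Step 4.* Return the most profitable feasible multiset, with its placement.

For the test in Step 3, guess a separating axis and an order for each pair of blocks, and solve the resulting linear inequalities. For guillotine patterns, enumerate the cutting trees instead. When $d,K,\varepsilon$ are fixed, there are polynomially many multisets and boundedly many guesses for each. The running time is therefore polynomial in the binary size of the instance.

## 4. Performance bounds for the algorithm

Let $\rho_i$ be the profit of piece $i$ per unit volume. Copies of a single piece fill at least $2^{-d}$ of the container, so

$$\rho_i\le2^dV^*. \tag{1}$$

A *layout* is a finite set of boxes in the container with disjoint interiors, each labelled by a retained piece. A box has the same sides as its label along the long axes of the label. Its other sides, which we still call thin, are arbitrary. A box with label $i$ has value $\rho_i$ times its volume.

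A layout is *of order j* if:

- for each axis, at most $N_0$ different rods along that axis occur as labels;
- thin sides along axes $k\le j$ are at most $\mu$;
- for each $k>j$, all thin sides along axis $k$ equal $(1-\varepsilon)s_k$, for one $s_k\in T_k$.

**Lemma 1.** *For some threshold there is a layout of order $d$ with value at least $(1-2^{d+1}\varepsilon)V^*$.*

**Proof.** Take an optimal pattern. The $d/\varepsilon$ intervals $(\mu(\delta),\delta)$ are disjoint, and a piece has sides in at most $d$ of them. Hence for some threshold the pieces that are not retained have total volume at most $\varepsilon$. By (1), deleting them costs at most $2^d\varepsilon V^*$.

The profit of a rod per unit of cross-section lies in $[0,2^dV^*]$. Cover this range by $N_0$ intervals of length $\varepsilon\delta V^*$, and group the rods by axis and interval. Relabel each rod of the pattern by the shortest rod of its group, and shorten its box accordingly, keeping its cross-section. The cross-sections total at most $1/\delta$, so this costs at most $\varepsilon V^*$. □

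The next lemma deforms one axis. It uses sums of piece lengths, as do the normal patterns of [5,6]. Changing lengths while preserving feasibility is also the idea behind the conservative scales of [8].

**Lemma 2.** *A layout of order $j\ge1$ can be turned into one of order $j-1$ with a loss of at most $3\cdot2^d\varepsilon V^*$.*

**Proof.** Consider a box that is long along axis $j$ and whose label is not a rod. All its thin axes come after $j$, so all its sides are at least $\sigma_{j+1}$. There are at most $\sigma_{j+1}^{-d}$ such boxes. Thus at most $N_j$ different long lengths occur along axis $j$.

Let $\Lambda\subseteq[0,1]$ consist of the sums of these lengths, with repetitions allowed and 0 included. Then $|\Lambda|\le(N_j+1)^{1/\delta}$. Put

$$h(x)=\max\{\lambda\in\Lambda:\lambda\le x\},\qquad r(x)=x-h(x).$$

If a long side occupies $[a,b]$, then $h(a)+b-a\in\Lambda$. Hence its *drop* $\Delta=r(a)-r(b)$ is nonnegative.

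The $1/\varepsilon$ intervals $(\varepsilon s,s/\varepsilon)$, $s\in T_j$, are disjoint. Choose $s$ so that the boxes with drop in this interval have volume at most $\varepsilon$, and delete them. Delete also the boxes that are thin along axis $j$ and whose side meets $[\lambda,\lambda+s]$ for some $\lambda\in\Lambda$. Since $\mu\le s$, their volume is at most $3s|\Lambda|\le\varepsilon$.

Choose $\theta$ uniformly in $[0,s)$ and set

$$g(r)=(1-\varepsilon)s\max\{0,\lfloor(r-\theta)/s\rfloor\},\qquad\varphi(x)=h(x)+g(r(x)).$$

The function $g$ is nondecreasing and $0\le g(r)\le r$. So $\varphi$ is a nondecreasing map of $[0,1]$ into itself. Replacing every side $[a,b]$ along axis $j$ by $[\varphi(a),\varphi(b)]$ therefore keeps the interiors disjoint.

For a long side,

$$\varphi(b)-\varphi(a)=(b-a)+\Delta-\big[g(r(a))-g(r(b))\big].$$

If $\Delta\ge s/\varepsilon$, the bracket is at most $(1-\varepsilon)(\Delta+s)\le\Delta$. If $\Delta\le\varepsilon s$, the bracket vanishes with probability at least $1-\varepsilon$. Delete the box if it has become shorter, and otherwise trim it to its old length.

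For a remaining thin side we have $h(a)=h(b)$ and $r(a)>s$. Its image has length $(1-\varepsilon)s$ with probability $(b-a)/s$. Otherwise the image is a point, and we delete the box.

Each box thus keeps, in expectation, at least $1-\varepsilon$ of its volume. By (1), for some $\theta$ this step costs at most $2^d\varepsilon V^*$. The same bound holds for each of the two earlier deletions. □

**Theorem 1.** *Fix $d$, $K$ and $\varepsilon'>0$. Every K-nested instance has a pattern of profit at least $(1-\varepsilon')V^*$ made of a number of blocks bounded in terms of $d,K,\varepsilon'$. Such a pattern can be found in polynomial time. The same holds when both the pattern and the optimum are required to be guillotine.*

**Proof.** Apply Lemma 1, and then Lemma 2 for $j=d,\dots,1$. All sides in the final layout are at least $\sigma_1$, so it has at most $\sigma_1^{-d}$ boxes. Each box holds the block formed from its label in Step 2. Since $\mu\le\varepsilon\sigma_1$, the block fills at least $1-d\varepsilon$ of the box. The total loss is at most $(4d+2)2^d\varepsilon V^*$, and Step 3 examines this multiset. It remains to take $\varepsilon$ small enough.

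Deletion, trimming, nondecreasing maps of an axis and filling a box by a block all preserve the guillotine property. Inequality (1) also holds for the guillotine optimum. □

## 5. Instances with boards in two directions

From now on $d=3$, profit equals volume, and the notation of Sections 3 and 4 is no longer in use. We rely on two published results.

- **Colouring** [7,14]. For some constant $\theta\in(0,1)$, it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every 3-colouring leaves more than a fraction $\theta$ of the edges monochromatic.
- **Expansion** [9]. Consider the five maps sending $(\xi,\zeta)$ to $(\xi,\zeta)$, $(\xi,\xi+\zeta)$, $(\xi,\xi+\zeta+1)$, $(\xi+\zeta,\zeta)$ and $(\xi+\zeta+1,\zeta)$. There is $c\in(0,1)$ such that, for every modulus $q$, the images of a subset of $\mathbb Z_q^2$ of density $\alpha$ have a union of density at least $\alpha+c\alpha(1-\alpha)$.

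In the intended pattern, four pillars leave two narrow gaps that cross. Each gap is filled with thin vertical panels, which pass through openings in the panels of the other gap. A panel encodes a short record and imposes inequalities on all the panels that it crosses. We first describe the records and show that repeating a few of them cannot satisfy these inequalities.

### 5.1. Records

Take a 5-regular graph with $\nu$ vertices and put $\eta=\theta/40$. Let $n=4^k$ be the least power of 4 with $n\ge7\nu/2$, so that $n<14\nu$. The *cells* are $0,\dots,n-1$, written as words of $k$ digits in base 4. Assign distinct cells to the vertices and the edges. A *value* is an integer $v\in[0,3n)$. Its cell is $\lfloor v/3\rfloor$ and its colour is $v\bmod3$.

Identify a word of length $j$ with a pair in $\mathbb Z_{2^j}^2$, its $i$-th digit giving the $i$-th lowest bit of each coordinate. The five maps then commute with taking prefixes. Fix $r$ with $(1-c/2)^r\le\eta$, and let $\Gamma$ be the list of the $5^r$ compositions of $r$ of these maps. By expansion, for words of any one length,

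$$\text{a set of density at least }\tfrac12\text{ has a }\Gamma\text{-image of density at least }1-\eta. \tag{2}$$

A *quotation* is a pair $l\le u$ of values in one cell, called its *address*. A *record of cell a* consists of an *own value* and $D=16\cdot5^r+2$ quotations:

- The own value is $3a$. If $a$ is a vertex, it may instead be $3a+1$ or $3a+2$.
- For every two-digit word $w$ and every $f\in\Gamma$, there is a quotation $(3b,3b+2)$, where $b$ consists of the first $k$ digits of the concatenation $w\,f(a)$.
- If $a$ is an edge with ends $b,b'$, the last two quotations are $(3b+i,3b+i)$ and $(3b'+i',3b'+i')$, for colours $i\ne i'$. Otherwise both are $(0,2)$.

A cell thus has 1, 3 or 6 records. A proper colouring selects one record for each cell. The selected own values satisfy $v_0<\dots<v_{n-1}$, and $l\le v_b\le u$ for every selected quotation with address $b$.

**Lemma 3.** *On each of two sides A and B, attach a record, of any cell, to each of at least $(1-\eta)n$ cells, called live. Suppose that*

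$$a\ge b\ \Rightarrow\ v\ge l,\qquad a\le b\ \Rightarrow\ v\le u \tag{3}$$

*whenever one side makes a quotation $(l,u)$ with address $b$, and the live cell $a$ of the other side carries own value $v$. Then on each side at least $(1-2\eta)n$ cells carry one of their own records. Moreover, some 3-colouring leaves at most a fraction $\theta$ of the edges monochromatic.*

**Proof.** The *names* of a side are the cells of the own values occurring there. We show by induction on $j\le k-2$ that, on each side, at least half of the words of length $j$ are prefixes of names. This is clear for $j=0$.

Assume it for $j$. By (2), all but a fraction $\eta$ of the words of length $j+2$ are prefixes of addresses quoted by A. Let $z$ have length $j+1$. Suppose that A quotes addresses with prefixes $z0$ and $z3$, and that B has a live cell with prefix $z1$ or $z2$. By (3), the name carried by that cell lies between the two addresses, so it has prefix $z$. The supposition fails for at most a fraction $4\eta+2\eta\le\frac12$ of the words $z$. Exchanging A and B completes the induction.

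Taking $j=k-2$, each side quotes all but $\eta n$ addresses. By (3), a live cell quoted by the other side carries one of its own records. This proves the first claim.

Colour each vertex that is live on side B by the colour of the own value attached to it, and colour the others arbitrarily. An edge is properly coloured if it carries one of its own records on side A and both its ends are live on side B. This leaves at most $2\eta n+5\eta n<5\theta\nu/2$ edges. □

### 5.2. Columns

The container is $L\times L\times H$, where $L=5W+2$ and $W$ is a large integer constant, chosen last. There are four *pillars*, of height $H$ and with each base side equal to $2W$ or $3W$.

All other pieces are boards of thickness $1/n$. A board of *family A* has its thickness along $x$ and its *length* along $y$. For *family B* the two axes are exchanged. Family A is organized in two *columns* P and Q, and family B in two columns R and S.

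Put $G=4D$ and $N=6(2G+1)+2$. The height is divided into *slots* $0,\dots,N-1$. Slots $6i,\dots,6i+5$ form *period* $i$, for $0\le i\le2G$. Each slot has one board called its *marker*:

| Slot mod 6 | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Column of the marker | Q | R | S | P | Q | S |
| Kind of the marker | wide | wide | short half | wide | short half | wide |

Slots congruent to 2 also have a *long half* in R, and slots congruent to 4 have a long half in P. The two halves of a slot form a *row*.

In each column, every maximal run of the remaining slots is spanned by one *narrow* board. Up to shifts by multiples of 6 and truncation at the two ends, these runs are

$$\text{P}:\{5,6,7,8\};\quad\text{Q}:\{1,2,3\},\{5\};\quad\text{R}:\{3,4,5,6\};\quad\text{S}:\{0,1\},\{3,4\}.$$

The lengths are as follows, with $t\in[0,1)$ specified in Section 5.3.

| | wide | narrow | half |
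|---|---|---|---|
| P, R | $3W+3$ | $3W-1$ | $3W+t$ |
| Q, S | $2W+3$ | $2W-1$ | $2W+2-t$ |

Slots 0, 1, 3, 5 have *nominal heights* $\tau_0=1$, $\tau_1=2$, $\tau_3=4$, $\tau_5=8$. Every other slot has $\tau_j=10^{-j}$. Different sets of slots have different total heights. Put $H=\sum_j\tau_j<16$. The nominal height of a board is the total height of the slots it spans.

A *test* consists of an asking family, an index among the $D$ quotations, and a sign $s=\pm1$. Number the tests $g=1,\dots,G$. Test $g$ uses the B-row of period $2g-1$. It also uses the A-row of period $2g-1$ if A asks, and the A-row of period $2g-2$ if B asks. The upper of the two rows is the *asking row* and the lower is the *replying row*.

The *probe* of the test is the short half of the asking row if $s=1$, and its long half if $s=-1$. The *gauge* is the wide marker in the next slot. It lies in S if A asks and in P if B asks. The two rows of period $2G$ are *master rows*. All remaining rows are *idle*.

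Each joint between consecutive boards of a column receives a *base level*. This is its nominal level plus a rational offset of absolute value at most $10^{-N}/(10N)$. We impose three rules.

1. The offset is positive if the board beneath the joint is narrow, and negative otherwise.
2. As the only exception, the top of each probe is identified with the bottom of its gauge and shares its positive offset.
3. After these identifications, $H$ and the base levels satisfy no nontrivial integer linear relation with coefficients bounded in absolute value by $\kappa=10^{N+1}$.

Rule 3 excludes only finitely many hyperplanes, so such offsets exist. Together with 0 and $H$, the base levels define the *base height* of each board.

Choose $\gamma>0$ such that every sum of at most $\kappa$ base heights either equals $H$ or differs from it by at least $2\gamma$. Choose a rational $\beta>0$ smaller than $\gamma/\kappa$ and than the absolute value of every offset. None of these constants depends on the graph or on $W$.

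### 5.3. Pieces generation

Put $M=24n$ and $\lambda=\beta/M^{G+1}$. Consider a record with own value $v$ and a test $g$ with sign $s$. Let $(l,u)$ be the quotation with the index of the test. Put $q=l$ if $s=1$, and $q=u$ if $s=-1$. The record gives each row an integer *load*:

- The asking row of test $g$ has load $M^g\cdot2q$.
- The replying row has load $M^g(2sv+1)$ if it is in family B, and $-M^g(2sv+1)$ if it is in family A.
- An idle row has load 0.
- A master row has minus the sum of the other loads of its family.

The coefficients of $M^g$, which we call *digits*, have absolute value less than $6n$. A master load therefore determines all the digits of its family, and hence the record.

Each row has at most $6n$ possible loads $e$, and we define an increasing function $t(e)\in[0,1)$ on them. For an asking row, write $q=3b+i$ with $0\le i\le2$ and put

$$t=\frac1n\Big(b+\frac i9+\frac{1-s}3\Big). \tag{4}$$

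For any other row, $t$ takes the values $0,1/(9n),2/(9n),\dots$ in order.

For every row and every possible load $e$, the instance contains two pieces:

- a long half of length $3W+t(e)$, whose height is its base height minus $\lambda e$;
- a short half of length $2W+2-t(e)$, whose height is its base height plus $\lambda e$.

Note that $|\lambda e|<\beta$. Perturbing lengths and heights in opposite directions is a device taken from [2,4]. Wide and narrow boards have their base heights.

The number of pieces satisfies $n\le m=O(n)$. After clearing denominators, all sides are integers bounded by a polynomial in $n$. The instance is computable in polynomial time. For large $W$, the vertical side of a piece is never its smallest relative side.

### 5.4. Filling the container

The *panel* of a record, in a given family, is obtained by stacking the two columns in slot order with the loads of the record. Column P or R is flush with the wall at 0, and Q or S is flush with the wall at $L$. Both stacks have height exactly $H$, and each joint is within $\beta$ of its base level.

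**Lemma 4.** *Consider a test with sign $s$, an asking panel with quoted value $q$, and a panel of the other family with own value $v$. The top of the probe is no higher than the bottom of the gauge if and only if $sv\ge sq$.*

**Proof.** The two faces have the same base level. A joint is displaced by $\lambda$ times the sum of the loads beneath it, upwards in Q and S and downwards in P and R. The bottom of the gauge minus the top of the probe is therefore

$$\lambda\big(M^g(2sv+1-2sq)+E\big),\qquad|E|\le12n\sum_{h<g}M^h<M^g.$$

The odd integer $2sv+1-2sq$ determines the sign. □

**Lemma 5.** *If the graph is 3-colourable, some pattern has volume at least $(L^2-12)H$.*

**Proof.** Place the four pillars so as to leave the gaps $3W\le x\le3W+2$ and $3W\le y\le3W+2$. Fill each gap with $2n$ panels, numbered $a=0,\dots,2n-1$ by increasing coordinate. Panel $a$ carries the record selected for cell $\min(a,n-1)$ by a proper colouring.

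Along its length, a narrow board avoids $(3W-1,3W+3)$. It therefore overlaps neither the opposite column nor the other family. The two halves of a row abut. Boards that are not narrow, and lie in different slots and different columns, are separated vertically by rule 1, except for a probe and its gauge.

By (4), a probe with address $b$ reaches panel $a$ of the other family only if $a\ge b$ when $s=1$, and only if $a\le b$ when $s=-1$. In both cases $sv\ge sq$, and Lemma 4 excludes an overlap.

Each panel has volume at least $(L-4)H/n$. The total is at least $25W^2H+4(L-4)H=(L^2-12)H$. □

## 6. On the structure of patterns with small waste

Throughout this section we fix an arbitrary pattern with waste at most $24H$. We disregard the finitely many values of $x$ and $y$ at which a piece has a face.

A vertical line meets at most $\kappa$ boards. Call it *full* if it meets a pillar, or if the base heights of its boards sum to $H$. Any other line has empty length at least $\gamma$. The lines that are not full thus cover an area of at most $U=24H/\gamma$, which is independent of $W$.

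Write each base height on a full line as a difference of two levels. By rule 3, at each base level as many of its boards end as begin, and exactly one ends at $H$. The boards therefore form one path of levels from 0 to $H$.

The two columns of a family share no base level. So if all the boards of a full line belong to one family, they consist of exactly one board for each position of one column. We call such a set a *stack*. Its loads and its vertical order are as yet arbitrary.

An *A-section* is a plane of constant $x$, and a *B-section* is a plane of constant $y$. Statements about one kind also hold for the other.

**Lemma 6.** *For large $W$, the pillars cover an area greater than $24W^2$.*

**Proof.** Consider the first two positions of a column of family A. Their common base level belongs to no other position. A full line therefore meets equally many boards of the two positions.

Suppose that an A-section contains a board of the first position. It contains at most $2\kappa$ boards of family A, since each is longer than $L/3$. Compare the total lengths of the boards in the two positions. If their numbers are equal, the totals differ by at least 2, by the table of lengths. Otherwise they differ by at least $2W-12\kappa\ge2$.

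Hence the lines of this section that are not full cover a length of at least $2/\kappa$. Such sections have measure at most $\kappa U/2$.

Every full line without a pillar meets a first board of one of the four columns. The area outside the pillars is thus at most $U+2\kappa UL$, which is less than $W^2$ for large $W$. □

Call a coordinate *inner* if its residue modulo $W$ lies in $(2,W)$. Call an A-section *complete* if its coordinate is not inner and it contains a stack of P and a stack of Q, one on a line with $y<W/4$ and the other on a line with $y>4.75W$.

**Lemma 7.** *The complete sections of each family have measure at least $2-10U/W$.*

**Proof.** A square lattice of spacing $W$ with inner coordinates has 25 points in the base. A pillar with base $aW\times bW$ covers $ab$ of them. By Lemma 6 the pillars cover all 25, so they cover every point with two inner coordinates.

Consequently, a line of the base with constant inner coordinate crosses exactly two pillars, with lengths $2W$ and $3W$. Its free part has measure 2 and contains no inner coordinate. It follows that the $y$-range of each pillar contains or misses each of

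$$I_1=(2,2W),\qquad I_2=(2W+2,3W),\qquad I_3=(3W+2,5W).$$

For $y\in I_i$, the set of $x$ not covered by a pillar is thus a fixed set $F_i$ of measure 2. No board of family B fits there. A full line in $F_i\times I_i$ therefore carries a stack of P or Q.

Discard the A-sections in which the lines that are not full cover a length of at least $W/10$. They have measure at most $10U/W$. For any remaining $x\in F_1$, choose full lines at

$$y_1\in(2,W/4),\qquad y_2\in(2.4W,2.6W),\qquad y_3\in(4.75W,5W).$$

No board of Q meets two of these lines, and no board meets both the first and the third. A stack covers more than $0.9H$ of its line, so any three stacks have a height in common.

The stack at $y_1$ contains a wide board, which reaches $I_2$. Hence $x\in F_2$.

Suppose that $x\notin F_3$. Then the stacks at $y_1$ and $y_2$ lie within $y\le3W+2$. Neither can be P, whose wide boards are too long. They cannot both be Q, since $4W-2>3W+2$. Hence $x\in F_3$.

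The stacks at $y_1$ and $y_3$ are not both P, since $6W-2>L$. If both were Q, the three stacks would be disjoint and would need a length of at least $6W-3>L$. The section is therefore complete. □

Give each board of a stack a *nominal interval*, by piling up the nominal heights in the actual vertical order. Nominal endpoints are multiples of $10^{1-N}$, and they differ from the actual endpoints by less than $10^{-N}$.

Call two boards *abreast* if their nominal intervals overlap in positive length. Their actual vertical ranges then overlap too. In a complete section, a board abreast of a wide board of the opposite stack must be narrow, and both must be flush with their walls. In particular, every wide board of the two stacks is flush with its wall.

**Lemma 8.** *After reflecting the pattern if necessary, every complete section has its stack of P or R on the side of the wall at 0, and has its coordinate in $(3W,3W+2)$.*

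**Proof.** Take a complete A-section and a complete B-section, and consider their common line $(x,y)$. Its boards from these stacks have disjoint nominal intervals, so their nominal heights total less than 16.

For each wide board, the line meets either that board or all the boards of the opposite stack abreast of it. Family A therefore contributes at least $\tau_0+\tau_3=5$, and family B at least $\tau_1+\tau_5=10$.

Suppose that P is on the side of 0 and that $y\notin(3W,3W+2)$. Since $y$ is not inner, either $y\le2W+2$ or $y\ge4W$. The line then meets every flush board of P, or every flush board of Q. For each column we count its own tall wide board, and the narrow boards needed to face the tall wide board of the opposite column:

| Column | Own wide board | Opposite wide board | Nonzero integer parts of narrow heights | Contribution at least |
|---|---|---|---|---|
| P | 4 | 1 | 3, 8 | 7 |
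| Q | 1 | 4 | 6, 8 | 7 |
| R | 2 | 8 | 1, 12 | 14 |
| S | 8 | 2 | 3, 4 | 11 |

Here we use that the fractional parts in a column total less than 1. The first two lines of the table give a total of at least 17, which is impossible. The last two give at least 16 in the corresponding argument for $x$.

So $y\in(3W,3W+2)$ if P is on the side of 0. By reflection, $y\in(2W,2W+2)$ if P is on the other side. The same holds for $x$ and R. As this is true for every pair of complete sections, all sections of a family have the same orientation. □

Call a complete section *regular* if its stacks agree with the panel of some record, except possibly for the horizontal positions of narrow boards.

**Lemma 9.** *Suppose that the $N$ markers of a complete A-section and a complete B-section have disjoint nominal intervals. Then both sections are regular, possibly after turning the pattern upside down.*

**Proof.** The nominal intervals of the markers tile $[0,H]$. Write $i\prec j$ if marker $i$ is below marker $j$. The nominal bottom of marker $j$ equals $\sum_{i\prec j}\tau_i$. It also equals the nominal height of the boards beneath it in its stack. Since subset sums are distinct,

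$$\text{the boards beneath marker }j\text{ in its stack span exactly the slots }i\prec j. \tag{5}$$

In particular, the slots spanned by a narrow board all lie on one side of any marker of the same column.

Let $j_0<j_1<\cdots$ be the slots congruent to 0, 1 or 3 modulo 6. Their columns are Q, R, P in rotation. The slots $j_i$ and $j_{i+1}$ are spanned by one narrow board of the third column. So no marker of that column lies between them.

Go through these markers from bottom to top. Give $j_i$ an integer label congruent to $i$ modulo 3, in such a way that successive labels differ by at most 1. Between $j_i$ and $j_{i+1}$ the labels avoid the residue $i+2$. The label of $j_{i+1}$ is therefore that of $j_i$ plus one.

The labels are thus distinct, and a sequence of distinct integers with steps $\pm1$ is monotone. Turning the pattern over if necessary, we obtain $j_0\prec j_1\prec\cdots$.

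Now fix a period and number the slots from its start. We know that $0\prec1\prec3\prec6\prec7$. The consequence of (5) noted above gives, in turn:

| Slots in one narrow board | Marker | Known | Deduced |
|---|---|---|---|
| Q: 1, 2 | 0 | $0\prec1$ | $0\prec2$ |
| S: 0, 1 | 2 | $0\prec2$ | $1\prec2$ |
| P: 1, 2 | 3 | $1\prec3$ | $2\prec3$ |
| R: 3, 4, 5 | 1 and 7 | $1\prec3\prec7$ | $1\prec4$, $5\prec7$ |
| Q: 1, 3 | 4 | $1\prec4$ | $3\prec4$ |
| P: 5, 6 | 3 | $3\prec6$ | $3\prec5$ |
| S: 3, 4 | 5 | $3\prec5$ | $4\prec5$ |
| S: 6, 7 | 5 | $5\prec7$ | $5\prec6$ |

All markers are thus in slot order. By (5) so is every stack, except that a long half might be exchanged with the narrow board following it.

In period $i$, an exchanged long half of R would be abreast of the wide marker $6i+5$, because $\tau_{6i+2}>\tau_{6i+6}$. An exchanged long half of P would be abreast of the wide marker $6i+6$, because $\tau_{6i+4}$ exceeds the total height of all slots after $6i+6$. Both are impossible.

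The two halves of each row are now abreast. Let their loads be $e$ for the long half and $e'$ for the short half. Their lengths give $t(e)\le t(e')$, so $e\le e'$. The heights of the two stacks give $\sum e\ge0\ge\sum e'$, summing over the rows of the family. Hence $e=e'$ in every row, and the loads sum to zero.

The stacks therefore have no vertical gaps, and the halves are flush with their walls. The master load comes from some record. Two digits differ by less than $M$, so all the other loads come from that record too. □

**Lemma 10.** *For large $W$, the records carried by the complete sections yield a system satisfying the hypotheses of Lemma 3.*

**Proof.** Take $W\ge30U/\eta$. By Lemmas 7 and 8 there are complete sections at some $x_0,y_0\in(3W+1,3W+2)$. Along its length, every marker of a complete section covers this interval. The line $(x_0,y_0)$ thus meets all $N$ markers, and by Lemma 9 we may assume that these two sections are regular.

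Let $x$ be any complete A-section. The line $(x,y_0)$ meets all its markers. It also meets every wide board, and one half of every row, of the regular section $y_0$. So Lemma 9 applies again. Since the section $y_0$ is already upright, the section $x$ is regular. The same argument applies to B-sections.

Call cell $a$ live for a family if a complete section of that family has its coordinate in

$$\Big(3W+\frac{a+1/3}{n},\ 3W+\frac{a+2/3}{n}\Big).$$

Attach to $a$ the record of one such section. By Lemmas 7 and 8, at most $30Un/W\le\eta n$ cells are not live.

Take a quotation with address $b$ in one attached section, and the section attached to a live cell $a$ of the other family. By (4), their common line meets the probe of the test with $s=1$ if $a\ge b$. It meets the probe of the test with $s=-1$ if $a\le b$. In either case it also meets the gauge, which must lie above the probe. Lemma 4 now gives (3). □

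## 7. Limits of approximation

Fix $W$ large enough for Sections 5 and 6, and put $\varepsilon_0=12/L^2$. This is an absolute constant.

**Theorem 2.** *Consider three-dimensional instances without the guillotine restriction, in which profit equals volume, all sides are integers bounded by a fixed polynomial in $m$, and no piece has its smallest relative side vertical.*

(i) *It is NP-hard to approximate $V^*$ within the ratio $1-\varepsilon_0$.*

(ii) *There are such instances, with $m$ arbitrarily large, in which every pattern of profit at least $(1-\varepsilon_0)V^*$ uses $\Omega(m)$ different pieces.*

**Proof.** (i): If the graph is 3-colourable, Lemma 5 gives

$$(1-\varepsilon_0)V^*\ge(1-\varepsilon_0)(L^2-12)H>(L^2-24)H.$$

If every colouring leaves more than a fraction $\theta$ of the edges monochromatic, Lemmas 10 and 3 give $V^*<(L^2-24)H$.

(ii): Take bipartite 5-regular graphs. A pattern of the stated profit has waste at most $24H$. By Lemmas 10 and 3, it carries records of at least $(1-2\eta)n$ different cells. These records have different master loads, and $m=O(n)$. □

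**Corollary 1.** *Fix $K\ge1$ and a set of directions in which boards are allowed to face. Consider three-dimensional patterns without the guillotine restriction.*

(i) *If at most one direction is allowed, the unconstrained knapsack problem and (LP) have polynomial-time approximation schemes. For each fixed $\varepsilon>0$, the cutting stock problem can be solved in polynomial time with at most $(1+\varepsilon)\mathrm{OPT}+m$ containers.*

(ii) *If two or three directions are allowed, none of these three statements holds unless P = NP.*

**Proof.** (i): Theorem 1 applies for all nonnegative profits. By the ellipsoid method with approximate separation [11], a polynomial-time $(1-\varepsilon)$-approximation for the most profitable column gives a polynomial-time $(1+O(\varepsilon))$-approximation for (LP). Take a basic optimal solution over the generated columns, and round up its at most $m$ nonzero variables.

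(ii): The knapsack statement follows from Theorem 2, after permuting the axes. For the other two, use the same pieces with the following demands. Ask for six copies of each pillar. For each family and each $a=0,\dots,2n-1$, ask for the boards of six panels, divided equally among the records of cell $\min(a,n-1)$. These demands can be computed without knowing a colouring. Their total volume is at least $6(L^2-12)H$.

If the graph is 3-colourable, apply Lemma 5 to the six permutations of the colours of one proper colouring. The six patterns meet the demands exactly.

In the other case every pattern has volume less than $(L^2-24)H$. The value of (LP) then exceeds

$$6\,\frac{L^2-12}{L^2-24}>6(1+\varepsilon_0).$$

Finally, multiplying all demands by $\lceil m/\varepsilon_0\rceil$ preserves this gap. An algorithm using at most $(1+\varepsilon_0/2)\mathrm{OPT}+m$ containers would then distinguish the two cases. □

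## 8. Conclusions

The idea behind strip algorithms is that unlimited supply makes a few repeated structures nearly optimal. We have shown that in three dimensions this is true when the boards are parallel. For unrestricted patterns it fails as soon as boards may face in two directions. Unless P = NP, the same condition decides whether the knapsack problem and the cutting stock linear program have approximation schemes.

The number of blocks in Theorem 1 is very large and the constant $\varepsilon_0$ is very small, so the results give no practical running times or ratios. The hardness proof does not apply to guillotine patterns. In dimension four the classification remains open, for example when the dominant sets are $\{1,2\}$ and $\{3,4\}$.
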